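# A projection-type method for monotone variational inequalities that need not have a solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities with a monotone, Lipschitz continuous operator in real Hilbert spaces, without assuming that a solution exists. We introduce a viscosity-type projection method which does not use the Lipschitz constant and whose residuals always converge to the shortest vector $v$ in the closure of the set of all residuals. If $v$ is attained, the iterates converge strongly to the least-residual point selected by the viscosity term, and the residual is within $o(1/N)$ of $v$ after $N$ projections. Otherwise the iterates tend to infinity in norm. For solvable problems this gives strong convergence to the minimum-norm or viscosity solution together with an $o(1/N)$ residual. In infinite dimensions no deterministic method guarantees a faster rate. For $v\neq0$ we also obtain a trade-off, sharp for such methods, between the norm of the computed point and the norm of its residual.

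**Keywords** Projection-type method · Inconsistent variational inequality · Viscosity method · Strong convergence · Oracle complexity

**Mathematics Subject Classification** 47H05 · 47J20 · 65K15 · 90C25

## 1 Introduction

Let $C$ be a nonempty, closed and convex subset of a real Hilbert space $H$, and let $A:H\to H$. This paper concerns the variational inequality (VI) of finding $x^*\in C$ with

$$\langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{1}$$

Its solution set is written $VI(C,A)$. With $N_C$ the normal cone of $C$ and $M:=A+N_C$, problem (1) reads $0\in Mx^*$. We call any $w\in Mx$ a *residual* at $x$.

Problem (1) covers convex programs, saddle point problems and many equilibrium models. Such a model may be infeasible or unbounded, and this is often not known before the computation starts.

For monotone and $L$-Lipschitz $A$, the basic scheme is Korpelevich's extragradient method [12], which projects twice per step. The projection and contraction method of He [10] and Sun [21] projects once:

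$$y_n=P_C(x_n-\tau_nAx_n),\quad d_n=x_n-y_n-\tau_n(Ax_n-Ay_n),\quad z_n=x_n-\gamma\eta_nd_n,$$

where $\gamma\in(0,2)$ and $\eta_n$ is an explicit step length. Gibali, Thong and Tuan [8] chose $\tau_n$ by an Armijo rule and added either a Mann-type step or a viscosity step [14] with a contraction $f$:

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nz_n\qquad\text{or}\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n.\tag{2}$$

Suppose that $VI(C,A)\ne\emptyset$. Under standard conditions on the weights, their Theorems 3.1 and 3.2 give strong convergence to the minimum-norm solution and to the point $p=P_{VI(C,A)}f(p)$, respectively. The constant $L$ need not be known, and no rate is given. Solvability is essential for (2), because a strong limit of either sequence would solve (1).

Rates for solvable problems came from Halpern's anchoring [9]. Diakonikolas [7] obtained a parameter-free $O(1/N)$ residual up to a logarithm. Yoon and Ryu [22] and Lee and Kim [13] reached the optimal order $O(1/N)$ for equations. Cai, Oikonomou and Zheng [6] treated constraints and proved convergence to the solution nearest to the anchor. See also Boţ and Chenchene [4] for strong convergence, and Jiang and Yoon [11] for variable steps. Momentum methods [5,20] give the smaller order $o(1/N)$. However, they use $L$, do not select a prescribed solution, and in Hilbert spaces come with a guarantee of weak convergence only.

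When (1) may have no solution, the natural objects are

$$v:=P_{\overline{\operatorname{ran}}\,M}(0),\qquad S:=M^{-1}(v)=VI(C,A-v).\tag{3}$$

We call $v$ the *least residual* and the elements of $S$ *least-residual points*. If (1) is solvable, then $v=0$ and $S=VI(C,A)$. For a linear equation, $S$ is the set of least-squares solutions.

These notions are not new. They correspond to Pazy's minimal displacement vector [18] and Popov's approximation roots [19], and they are close to the normal problem of Bauschke, Hare and Moursi [3]. Rates for estimating the displacement vector were given by Applegate et al. [1] for linear programs and by Park and Ryu [17] for nonexpansive maps. The latter paper is the closest quantitative work that we know. It estimates $v$ at the optimal rate $O(1/N)$ by normalized iterates, and at that rate up to a logarithmic factor by residuals. Its iterates diverge when $v\neq0$, so they do not produce a point of $S$.

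Our aim is to remove the solvability assumption from the theorems of [8] and to obtain the best possible rate at the same time. For monotone Lipschitz $A$ we construct a method that does not use $L$ and has the following properties, where $N$ counts all projections.

- Its residuals converge to $v$. Its iterates converge strongly to $p=P_Sf(p)$ if $S\neq\emptyset$, and tend to infinity in norm otherwise (Theorem 3.1).
- If $S\ne\emptyset$, the residual at the iterate is $v+o(1/N)$. There is also an explicit $O(1/N)$ bound with no logarithm and no dependence on $\|v\|$.
- If $S\neq\emptyset$ and $v\neq0$, the excess of the residual norm over $\|v\|$ drops to $O(1/(rN))$ at points whose distance from $p$ is about $r$, for $r$ up to order $N$ (Theorem 3.2).

These orders are optimal for deterministic methods in infinite dimensions (Theorems 4.1 and 4.2). Our inner procedure and its potential function are taken from [6,11,13]. The new parts are the outer scheme, in which the estimates of $v$ and of $p$ improve each other, its analysis, and the trade-off.

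Section 2 collects the tools. Section 3 presents and analyses the algorithm. Section 4 contains lower bounds and examples, and Section 5 concludes.

## 2 Preliminaries

In this section $A$ is monotone and $L$-Lipschitz. The following standard facts can be found in [2, Chapters 20–25].

The operator $M$ is maximally monotone. Its graph is sequentially closed in the weak × strong topology, and the sets $\overline{\operatorname{ran}}\,M$ and $M^{-1}(w)$ are closed and convex. Hence (3) makes sense, and

$$\langle v,w-v\rangle\ge0,\qquad\|w-v\|^2\le\|w\|^2-\|v\|^2\qquad\forall w\in\operatorname{ran}M.\tag{4}$$

For $s>0$ let $J_s=(I+sM)^{-1}$ and $M_s=(I-J_s)/s$. Both $J_s$ and $sM_s$ are nonexpansive on $H$, and $M_sa\in M(J_sa)$. If $w\in Mx$, then $x=J_s(x+sw)$ and $w=M_s(x+sw)$. Consequently

$$\max\{\|x-J_sa\|,\ s\|w-M_sa\|\}\le\|x+sw-a\|\qquad\forall a\in H.\tag{5}$$

The first lemma is classical, and we include its short proof.

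**Lemma 2.1** *As $s\to\infty$:*

*(i) $M_s0\to v$ and $M_s(sv)\to v$.*

*(ii) If $S\neq\emptyset$, $u\in H$ and $p=P_Su$, then $J_s(u+sv)\to p$. Also $\|J_s(u+sv)-p\|\le\|u-p\|$ for all $s>0$.*

*Proof* (i) Put $m=M_s0$ and let $w\in Mx$. Monotonicity gives $\langle m-w,-sm-x\rangle\ge0$. Thus

$$\|m\|^2-\|w\|^2+\|m-w\|^2=2\langle m-w,m\rangle\le\|m-w\|^2+\|x\|^2/s^2.$$

Hence $\limsup\|M_s0\|\le\|w\|$ for every $w\in\operatorname{ran}M$, and (4) yields $M_s0\to v$. Applying this to $M-v$, whose least residual is $0$, gives $M_s(sv)-v\to0$.

(ii) The point $x_s=J_s(u+sv)$ satisfies $v+(u-x_s)/s\in Mx_s$. Since $v\in Mp$, monotonicity gives

$$\|x_s-p\|^2\le\langle u-p,x_s-p\rangle.$$

This proves the bound. Every weak sequential cluster point of $x_s$ then lies in $S$, so the right-hand side has upper limit at most $0$. □

The next inequality underlies all our rates.

**Lemma 2.2** *Let $q\in S$, $w\in Mx$, $s>0$ and $0\le\sigma\le s$. Put $E=\|x+sw-q-(s-\sigma)v\|$. Then*

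$$\|x+\sigma v-q\|\le E,\qquad s\|w-v\|\le E,\qquad s\sigma(\|w\|^2-\|v\|^2)\le E^2.$$

*Proof* The vector defining $E$ equals $(x+\sigma v-q)+s(w-v)$. Therefore

$$E^2=\|x+\sigma v-q\|^2+s^2\|w-v\|^2+2s\langle x-q,w-v\rangle+2s\sigma\langle v,w-v\rangle.$$

All four terms are nonnegative, by monotonicity and (4). This gives the first two bounds. The third follows from $s\sigma\le s^2$ and $\|w\|^2-\|v\|^2=\|w-v\|^2+2\langle v,w-v\rangle$. □

**Lemma 2.3** *If $q\in S$, $y\in H$ and $\lambda>0$, then*

$$\|y-P_C(y-\lambda Ay)-\lambda v\|\le(2+\lambda L)\|y-q\|.$$

*Proof* Apply Lemma 2.2 to $(J_\lambda q,M_\lambda q)$ with $s=\sigma=\lambda$. Then $E=0$, so $q-\lambda v=J_\lambda q\in C$.

Let $\nu=v-Aq\in N_C(q)$. Since $Aq\in Mq$, (4) gives $\langle\nu,v\rangle\le0$. Hence $\langle\nu,c-q+\lambda v\rangle\le0$ for all $c\in C$, which means that $P_C(q-\lambda Aq)=q-\lambda v$. The map $I-P_C(I-\lambda A)$ thus takes the value $\lambda v$ at $q$, and it is $(2+\lambda L)$-Lipschitz. □

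We also use the elementary fact that $c_n\to0$ whenever $0\le c_{n+1}\le\kappa c_n+o(1)$ with $0\le\kappa<1$.

## 3 Main results

We work under the following two conditions.

**Condition 3.1** The operator $A:H\to H$ is monotone and $L$-Lipschitz.

**Condition 3.2** The map $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.

The algorithms use neither $L$ nor $\rho$. They have one parameter, an arbitrary initial step size $\lambda>0$. In the analysis we write $\Lambda:=L+1/\lambda$.

### 3.1 Anchored projection procedure

The procedure below approximates $J_sa$. It is the composite fast extragradient method [6,13] with backtracking. The step size $\tau$ is shared by all calls: it starts at $\lambda$ and is never reset.

**Algorithm 3.1** (procedure $\Phi(a,u_0,s,T)$)

**Initialization:** Given $a,u_0\in H$, $s\ge\lambda$ and $T>0$, let $Bu:=Au+(u-a)/s$. Set $F_0=0$, $t_0=0$, $k=0$.

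**Step 1.** Compute

$$\alpha=\frac{\tau}{t_k+\tau},\qquad c=\alpha u_0+(1-\alpha)u_k,\qquad\hat u=c-\tau(1-\alpha)F_k,\qquad u_{k+1}=P_C(c-\tau B\hat u).$$

If the inequality

$$\tau\|Bu_{k+1}-B\hat u\|\le\|u_{k+1}-\hat u\|\tag{6}$$

fails, halve $\tau$ and repeat Step 1.

**Step 2.** Set $F_{k+1}=(c-u_{k+1})/\tau+Bu_{k+1}-B\hat u$ and $t_{k+1}=t_k+\tau$.

**Step 3.** If $t_{k+1}\ge T$, return $x=u_{k+1}$ and $w=F_{k+1}-(x-a)/s$. Otherwise increase $k$ by one and go to Step 1.

Each execution of Step 1 uses one projection and two evaluations of $A$.

**Lemma 3.1** *Under Condition 3.1, $\tau$ is halved at most $\log_2(2\lambda\Lambda)$ times over all calls. Each call has at most $2\Lambda T+1$ accepted steps.*

*Proof* Since $B$ is $\Lambda$-Lipschitz, (6) holds whenever $\tau\le1/\Lambda$. As $\lambda\ge1/\Lambda$, we always have $\tau\ge1/(2\Lambda)$. Both counts follow. □

The next lemma is essentially [11, Theorem 3.3]. We give the proof in our Hilbert space setting.

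**Lemma 3.2** *Under Condition 3.1, the pair $(x,w)=\Phi(a,u_0,s,T)$ satisfies $w\in Mx$ and*

$$\|x+sw-a\|\le\frac{2s}{T}\,\|u_0-J_sa\|.\tag{7}$$

*Proof* The projection in Step 1 gives $F_{k+1}\in(B+N_C)u_{k+1}$, and hence $w\in Mx$. Put

$$g_k=t_kF_k,\qquad V_k=\tfrac12\|g_k\|^2+\langle g_k,u_k-u_0\rangle.$$

For an accepted step let $\xi=t_{k+1}(Bu_{k+1}-B\hat u)$. Step 2 can be written as

$$t_{k+1}(u_{k+1}-u_0)=t_k(u_k-u_0)+\tau(\xi-g_{k+1}).$$

It follows that

$$t_k(u_{k+1}-u_k)=\tau(\xi-g_{k+1}-u_{k+1}+u_0),\qquad t_{k+1}(u_{k+1}-u_k)=\tau(\xi-g_{k+1}-u_k+u_0).$$

We have $t_kt_{k+1}\langle F_{k+1}-F_k,u_{k+1}-u_k\rangle\ge0$, by monotonicity if $k\geq1$ and trivially if $k=0$. Substituting the two identities gives

$$\langle g_{k+1},u_{k+1}-u_0\rangle-\langle g_k,u_k-u_0\rangle\le\langle g_{k+1}-g_k,\xi-g_{k+1}\rangle.$$

Equivalently,

$$V_{k+1}-V_k\le\tfrac12\|\xi\|^2-\tfrac12\|\xi-g_{k+1}+g_k\|^2.$$

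Now $\alpha\xi=\tau(Bu_{k+1}-B\hat u)$ and $\alpha(\xi-g_{k+1}+g_k)=u_{k+1}-\hat u$. By (6) the right-hand side is nonpositive, so $V_k\le V_0=0$.

The point $J_sa$ is a zero of $B+N_C$, whence $\langle g_k,u_k-J_sa\rangle\ge0$. Therefore $\frac12\|g_k\|^2\le\langle g_k,u_0-J_sa\rangle$, and $\|g_k\|\le2\|u_0-J_sa\|$. At termination $x+sw-a=sF_{k+1}$ and $t_{k+1}\ge T$, which gives (7). □

### 3.2 Viscosity-type algorithm

We use two scales and one running time:

$$s_n=2^n\lambda,\qquad\lambda_n=4^{n+2}\lambda,\qquad T_n=16\lambda_n.$$

**Algorithm 3.2**

**Initialization:** Choose $\lambda>0$ and $y_0\in H$. Set $v_0=(y_0-P_C(y_0-\lambda Ay_0))/\lambda$.

**Iterative Steps:** For $n=0,1,2,\dots$, perform the following.

**Step 1.** Compute the iterate and its residual:
$$(x_n,w_n)=\Phi(y_n+\lambda_nv_n,\ y_n,\ \lambda_n,\ T_n).$$

**Step 2.** Update the estimate of the least residual:
$$(z_n,v_{n+1})=\Phi(y_n,\ y_n-\lambda_nv_n,\ \lambda_n,\ T_n).$$

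**Step 3.** Let $y_{n+1}$ be the first component of
$$\Phi(f(y_n)+s_nv_n,\ y_n,\ s_n,\ T_n).$$

Step 2 starts at $y_n-\lambda_nv_n$ so that its initial error does not depend on $\|v\|$. Step 3 selects the limit, and it runs on the smaller scale $s_n$ so that the error in $v_n$ barely affects it.

The factor $2s/T$ in (7) equals $1/8$ in Steps 1 and 2, and $\theta_n:=2^{-n-7}$ in Step 3. With $\hat y_n:=J_{s_n}(f(y_n)+s_nv_n)$, inequalities (5) and (7) give

$$\|y_{n+1}-q\|\le(1+\theta_n)\|\hat y_n-q\|+\theta_n\|y_n-q\|\qquad\forall q\in H.\tag{8}$$

If $S\neq\emptyset$, let $p$ be the unique fixed point of the contraction $P_S\circ f$, and put

$$d_n=\|y_n-p\|,\qquad b_n=\lambda_n\|v_n-v\|,\qquad E_n=\frac{9d_n+10b_n}{8},$$

$$D=\max\Big\{\|y_0-p\|,\ \frac{\|f(p)-p\|}{1-\rho}\Big\}.$$

Steps 1 and 2 are the cases $\sigma=0$ and $\sigma=\lambda_n$ of the call

$$(x^\sigma,w^\sigma)=\Phi\big(y_n+(\lambda_n-\sigma)v_n,\ y_n-\sigma v_n,\ \lambda_n,\ T_n\big),\qquad0\le\sigma\le\lambda_n.\tag{9}$$

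**Lemma 3.3** *Assume Conditions 3.1–3.2 and $S\neq\emptyset$. Then the pair (9) satisfies*

$$\|x^\sigma+\sigma v-p\|\le E_n,\qquad\lambda_n\|w^\sigma-v\|\le E_n,\qquad\lambda_n\sigma(\|w^\sigma\|^2-\|v\|^2)\le E_n^2.\tag{10}$$

*Moreover,*

$$b_{n+1}\le\tfrac92d_n+\tfrac12b_n.\tag{11}$$

*Proof* Let $a=y_n+(\lambda_n-\sigma)v_n$ and $\bar a=p+(\lambda_n-\sigma)v$. Then

$$e:=\|a-\bar a\|\le d_n+(1-\sigma/\lambda_n)b_n.$$

Lemma 2.2, applied to $(J_{\lambda_n}a,M_{\lambda_n}a)$, gives $\lambda_n\|M_{\lambda_n}a-v\|\le e$. The starting point of the call is $a-\lambda_nv_n$. Its distance from $J_{\lambda_n}a$ is $\lambda_n\|M_{\lambda_n}a-v_n\|\le e+b_n$. By (7),

$$\|x^\sigma+\lambda_nw^\sigma-\bar a\|\le e+\frac{e+b_n}{8}\le E_n.$$

A second application of Lemma 2.2 gives (10).

For $\sigma=\lambda_n$ we have $e=d_n$, so the same argument gives $\lambda_n\|v_{n+1}-v\|\le(9d_n+b_n)/8$. Since $\lambda_{n+1}=4\lambda_n$, this is (11). □

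**Theorem 3.1** *Assume Conditions 3.1–3.2. The sequences generated by Algorithm 3.2 satisfy $w_n\in Mx_n$ and $v_{n+1}\in Mz_n$, and the following hold.*

*(i) $w_n\to v$ and $v_n\to v$.*

*(ii) If $S=\emptyset$, then $\|x_n\|\to\infty$.*

*(iii) If $S\ne\emptyset$, then $x_n$ converges strongly to $p=P_Sf(p)$. More precisely,*

$$\|x_n-p\|\le E_n\to0,\qquad E_n\le200(1+\lambda L)D.$$

*(iv) Let $S\neq\emptyset$, and let iteration $n$ be the last one completed within $N$ projections, which involve at most $2N$ evaluations of $A$. Then*

$$\|w_n-v\|\le\frac{520\Lambda E_n}{N}=o\Big(\frac1N\Big),\qquad0\le\|v_{n+1}\|^2-\|v\|^2\le\Big(\frac{520\Lambda E_n}{N}\Big)^2=o\Big(\frac1{N^2}\Big).$$

*Proof* The two inclusions follow from Lemma 3.2.

**Claim 1.** *The numbers $\delta_n:=\|y_n\|/\lambda_n$ and $\beta_n:=\|v_n-v\|$ tend to zero, whether or not $S$ is empty.*

In Step 2 the starting point is at distance $\lambda_n\|M_{\lambda_n}y_n-v_n\|$ from $J_{\lambda_n}y_n$. By (5) and (7),

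$$\|v_{n+1}-M_{\lambda_n}y_n\|\le\tfrac18\|M_{\lambda_n}y_n-v_n\|.$$

Lemma 2.1(i) gives $\|M_{\lambda_n}y_n-v\|\le\delta_n+o(1)$. Therefore

$$\beta_{n+1}\le\tfrac98\delta_n+\tfrac18\beta_n+o(1).\tag{12}$$

Next, $\|J_{s_n}(s_nv)\|=s_n\|M_{s_n}(s_nv)-v\|=o(s_n)$ by the same lemma. So for some constant $K$,

$$\|\hat y_n\|\le\|f(y_n)\|+s_n\beta_n+\|J_{s_n}(s_nv)\|\le\|y_n\|+s_n(\beta_n+K).$$

By (8) with $q=0$ we get $\|y_{n+1}\|\le2\|y_n\|+2s_n(\beta_n+K)$. Dividing by $4\lambda_n$,

$$\delta_{n+1}\le\tfrac12\delta_n+2^{-n-5}(\beta_n+K).\tag{13}$$

For $c_n=\delta_n+\beta_n/4$, inequalities (12) and (13) yield

$$c_{n+1}\le\tfrac{25}{32}\delta_n+\tfrac1{16}\beta_n+o(1)\le\tfrac{25}{32}c_n+o(1).$$

Hence $c_n\to0$.

**Claim 2.** *Assertions (i) and (ii) hold.*

Let $\hat w_n=M_{\lambda_n}(y_n+\lambda_nv_n)$. By Claim 1 and Lemma 2.1(i),

$$\|\hat w_n-v\|\le\delta_n+\beta_n+\|M_{\lambda_n}(\lambda_nv)-v\|\to0.$$

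In Step 1 the starting point is at distance $\lambda_n\|\hat w_n-v_n\|$ from the exact resolvent. So (5) and (7) give $\|w_n-\hat w_n\|\le\frac18\|\hat w_n-v_n\|\to0$, and $w_n\to v$.

If $\|x_n\|\not\to\infty$, a subsequence converges weakly to some $q$. Closedness of the graph gives $v\in Mq$, so $S\neq\emptyset$.

For the rest of the proof assume $S\neq\emptyset$.

**Claim 3.** *$E_n\le200(1+\lambda L)D$.*

Put $\gamma_n=\|J_{s_n}(f(p)+s_nv)-p\|$. By Lemma 2.1(ii), $\gamma_n\to0$ and $\gamma_n\le(1-\rho)D$. Since $J_{s_n}$ is nonexpansive and $s_n/\lambda_n=2^{-n-4}$,

$$\|\hat y_n-p\|\le\rho d_n+2^{-n-4}b_n+\gamma_n.$$

Inserting this in (8),

$$d_{n+1}\le(1+\theta_n)\big(\rho d_n+2^{-n-4}b_n+\gamma_n\big)+\theta_nd_n.\tag{14}$$

Let $m_n=\max\{d_n,b_n/9,D\}$. By (11), $b_{n+1}/9\le m_n$. Since $\rho d_n+\gamma_n\le m_n$, (14) gives

$$d_{n+1}\le\Big[(1+\theta_n)\big(1+\tfrac9{16}2^{-n}\big)+\theta_n\Big]m_n\le\big(1+\tfrac35\,2^{-n}\big)m_n.$$

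Thus $m_n\le e^{6/5}m_0\le4m_0$. Lemma 2.3 gives $b_0\le16(2+\lambda L)D$, so $m_0\le4(1+\lambda L)D$. Finally $E_n\le\frac{99}{8}m_n\le198(1+\lambda L)D$.

**Claim 4.** *Assertion (iii) holds.*

By Claim 3, $\{d_n\}$ and $\{b_n\}$ are bounded. Hence (14) reads $d_{n+1}\le\rho d_n+o(1)$, and $d_n\to0$. Then (11) gives $b_n\to0$, so $E_n\to0$. Taking $\sigma=0$ in (10) gives $\|x_n-p\|\le E_n$.

**Claim 5.** *Assertion (iv) holds.*

By Lemma 3.1 and $\lambda\Lambda\ge1$, the number $N_n$ of projections made up to the end of iteration $n$ satisfies

$$N_n\le1+\log_2(2\lambda\Lambda)+3\sum_{k=0}^n(32\Lambda\lambda_k+1)\le130\Lambda\lambda_n.\tag{15}$$

If $n$ is the last completed iteration, then $N<N_{n+1}\le520\Lambda\lambda_n$. So $1/\lambda_n\le520\Lambda/N$, and $n\to\infty$ as $N\to\infty$. It remains to use (10) with $\sigma=0$ and with $\sigma=\lambda_n$. □

Under the hypotheses of [8] we obtain the same limits as there, now with a rate.

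**Corollary 3.1** *Assume Conditions 3.1–3.2 and $VI(C,A)\neq\emptyset$. Then Algorithm 3.2 converges strongly to $p=P_{VI(C,A)}f(p)$, which is the minimum-norm solution when $f=0$. The iterate available after $N$ projections satisfies*

$$\|x_n-P_C(x_n-Ax_n)\|\le\|w_n\|=o(1/N).$$

*Proof* Here $v=0$ and $S=VI(C,A)$. The inequality follows from $x_n=P_C(x_n-Ax_n+w_n)$ and the nonexpansiveness of $P_C$. □

Suppose now that $v\ne0$ and $S\neq\emptyset$. By Theorem 3.1, the residual norm exceeds $\|v\|$ by $o(1/N)$ at the convergent points $x_n$. It exceeds $\|v\|$ by only $o(1/N^2)$ at the points $z_n$, which escape to infinity by (10). The next result interpolates between the two.

**Theorem 3.2** *Assume Conditions 3.1–3.2, $S\neq\emptyset$ and $v\neq0$. After iteration $n$, make one more call (9) with $0<\sigma\le\lambda_n$. Let $r=\sigma\|v\|$, and let $N$ be the total number of projections. Then*

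$$\|x^\sigma-p\|\le r+E_n,\qquad\|w^\sigma\|-\|v\|\le\frac{E_n^2}{2\lambda_nr}\le\frac{82\Lambda E_n^2}{rN}.$$

*Proof* Combine (10) with $\|w^\sigma\|^2-\|v\|^2\ge2\|v\|(\|w^\sigma\|-\|v\|)$. The extra call has at most $33\Lambda\lambda_n$ accepted steps, and (15) already allows for every halving of $\tau$. Hence $N\le163\Lambda\lambda_n$. □

**Remark 3.1** Take $f=0$, $y_0=0$ and $\lambda=1/L$. Then $D=\operatorname{dist}(0,S)$, $\Lambda=2L$ and $E_n\le400D$. With absolute constants, the bounds become

$$\|w_n-v\|=O\Big(\frac{LD}N\Big),\qquad\|v_{n+1}\|^2-\|v\|^2=O\Big(\frac{L^2D^2}{N^2}\Big),\qquad\|w^\sigma\|-\|v\|=O\Big(\frac{LD^2}{rN}\Big),$$

and $\|x^\sigma\|\le402\,r$ when $r\ge D$. For other values of $\lambda$ the constants depend on $\lambda L$ only.

## 4 Lower bounds and illustrations

In the next two theorems $H$ is infinite-dimensional and $C=H$. A *deterministic method* chooses query points $u^1,u^2,\dots$, each depending on the earlier values of $A$, and reports a point $x^N$ after $N$ evaluations. It may know $v$ and all constants in the statements.

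We use Nemirovski's resisting oracle technique [15]. The first construction is a weighted version of the shift used for fixed-point lower bounds in [16]. For $v=0$, the order in part (i) below is known [16,22].

**Theorem 4.1** *Fix $L>0$, $v\in H$ and a deterministic method.*

*(i) For every $D>0$ and $N\ge1$ there is a monotone $L$-Lipschitz $A$, with least residual $v$ and $\operatorname{dist}(0,S)\le D$, such that*

$$\|Ax^N\|^2-\|v\|^2=\|Ax^N-v\|^2\ge\Big(\frac{LD}{3(N+1)}\Big)^2.$$

*(ii) For every positive sequence $\varepsilon_N\to0$ there is a monotone $L$-Lipschitz $A$, with least residual $v$ and $S\ne\emptyset$, such that*

$$\limsup_{N\to\infty}\frac{N\|Ax^N-v\|}{\varepsilon_N}=\infty.$$

*Proof* Write $v=\|v\|e_0$ with $\|e_0\|=1$. Let $\xi_1\ge\xi_2\ge\dots>0$ be square summable, and let $e_0,e_1,e_2,\dots$ be orthonormal. Put

$$Px=\sum_{i\ge1}\langle x,e_i\rangle e_i,\qquad Wx=\sum_{i\ge1}\frac{\xi_{i+1}}{\xi_i}\langle x,e_i\rangle e_{i+1},\qquad Ax=v+\frac L2(Px-Wx-\xi_1e_1).$$

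Since $W=PWP$ and $\|W\|\le1$, the operator $A$ is monotone and $L$-Lipschitz. We have $Ax-v\perp v$ for all $x$, and $Aq=v$ for $q=\sum_{i\geq1}\xi_ie_i$. So $v$ is the least residual and $q\in S$.

We choose the vectors $e_k$ during the run. Once $u^k$ is announced, take a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points queried or reported so far. Then $u^k\perp e_i$ for all $i\ge k$. Hence $Au^k$ is determined by $e_0,\dots,e_k$, and the construction is consistent. Also $x^N\perp e_{N+1}$, so telescoping gives

$$\sum_{i=1}^{N+1}\frac{\langle Ax^N-v,e_i\rangle}{\xi_i}=\frac L2\Big(\frac{\langle x^N,e_{N+1}\rangle}{\xi_{N+1}}-1\Big)=-\frac L2.$$

By the Cauchy–Schwarz inequality,

$$\|Ax^N-v\|\ge\frac{L\,\xi_{N+1}}{2\sqrt{N+1}}\qquad\forall N.\tag{16}$$

For (i), take $\xi_i=D/\sqrt{2(N+1)}$ for $i\le N+1$, and $\xi_{i+1}=\xi_i/2$ afterwards. Then $\|q\|\le D$, and (16) gives the bound.

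For (ii), choose $1\le k_1<k_2<\cdots$ with $\varepsilon_{k_j}\le4^{-j}$, and put $k_0=-1$. Let $\xi_i=2^{-j}/\sqrt{k_j+1}$ for $k_{j-1}+1<i\le k_j+1$. This sequence is nonincreasing and square summable. By (16),

$$(k_j+1)\|Ax^{k_j}-v\|/\varepsilon_{k_j}\ge2^{j-1}L\to\infty.\qquad\square$$

The second lower bound shows that the factor $1/r$ in Theorem 3.2 is sharp in the range $D\le r\le\lambda_n\|v\|$. In particular, a method whose outputs stay in a fixed ball cannot guarantee an excess of order $1/N^2$ uniformly over the class.

**Theorem 4.2** *Fix $L>0$, $v\in H$, $R\ge D>0$, $N\ge1$ and a deterministic method. There is a monotone $L$-Lipschitz $A$, with least residual $v$ and $\operatorname{dist}(0,S)\le D$, such that*

$$\|x^N\|>R\qquad\text{or}\qquad\|Ax^N\|-\|v\|\ge\frac{LD^2}{12R(N+1)}.$$

*Proof* Let $m=N+1$, $\xi=D/\sqrt m$ and $\eta=\xi/(2R)\le\frac12$. Take orthonormal $e_0,\dots,e_m$ with $v=\|v\|e_0$, and write $x_{(i)}=\langle x,e_i\rangle$. Define

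$$g(x)=\max\{0,\ \eta x_{(0)}+\xi-x_{(m)}\},$$

$$Ax=v+\frac L3\Big[\eta\,g(x)e_0+(x_{(1)}-\xi)e_1+\sum_{i=2}^m(x_{(i)}-x_{(i-1)})e_i\Big].$$

The bracket has Lipschitz constant at most $2+\eta\sqrt{1+\eta^2}\le3$, so $A$ is $L$-Lipschitz.

To check monotonicity, let $h=x-y$ and $\Delta=g(x)-g(y)$. The positive part is firmly nonexpansive, so $\Delta(\eta h_{(0)}-h_{(m)})\ge\Delta^2$. Hence

$$\eta\Delta h_{(0)}\ge\Delta^2+\Delta h_{(m)}\ge-\tfrac14h_{(m)}^2.$$

The linear part of the bracket contributes

$$\tfrac12h_{(1)}^2+\tfrac12h_{(m)}^2+\tfrac12\sum_{i=2}^m(h_{(i)}-h_{(i-1)})^2\ge\tfrac12h_{(m)}^2.$$

Thus $A$ is monotone.

We have $\langle Ax,e_0\rangle\ge\|v\|$ for all $x$. Also $Aq=v$ at $q=\xi(e_1+\dots+e_m)$, and $\|q\|=D$. So $v$ is the least residual and $q\in S$.

Choose $e_1,\dots,e_N$ during the run as in the previous proof. Then choose $e_m$ orthogonal to the earlier vectors, to all $N$ queries and to $x^N$. Every query has $u^k_{(i)}=0$ for $k\le i\le m$, so the answers are again consistent.

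If $\|x^N\|\le R$, then $g(x^N)\ge\xi-\eta R=\xi/2$. Therefore

$$\|Ax^N\|-\|v\|\ge\frac{L\eta\xi}{6}=\frac{LD^2}{12Rm}.\qquad\square$$

We close with three instances of Theorem 3.1.

**Example 1** Let $H=\mathbb R^d$, let $C$ be a polyhedron, and let $A$ be affine and monotone. This includes the optimality systems of linear and convex quadratic programs. The set $\operatorname{ran}M$ is a finite union of polyhedra, so it is closed and $S\neq\emptyset$. Algorithm 3.2 therefore converges on every such problem, solvable or not. With $f=0$ it finds, in the limit, the shortest correction of the constant term that makes the problem solvable, together with the minimum-norm solution of the corrected problem.

**Example 2** Let $C=H$ and $Ax=Gx-b$, with $G$ bounded, linear and monotone. Then $S$ is the set of least-squares solutions of $Gx=b$. For $f=0$ the iterates converge strongly to the Moore–Penrose solution $G^\dagger b$ whenever it is defined. Otherwise they tend to infinity in norm.

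**Example 3** Let $C=H$ and $A=I-U$, with $U$ nonexpansive. Then $v$ is the minimal displacement vector of $U$, and $S=Fix(v+U)$. If this set is nonempty, the iterates converge strongly to one of its points. Moreover $\|x_n-Ux_n-v\|$ is $o(1/N)$, and it is $O(D/N)$ uniformly for fixed $\lambda$. This residual bound has no logarithmic factor, unlike the one in [17], and it holds along a convergent sequence.

## 5 Conclusions

For monotone Lipschitz variational inequalities, strong convergence to the minimum-norm or viscosity point, as in [8], can be obtained without assuming solvability. Algorithm 3.2 converges exactly when a least-residual point exists, and it needs no Lipschitz constant. In that case its residual error is $o(1/N)$, which no deterministic method can improve in general in infinite dimensions. For $v\ne0$, Theorems 3.2 and 4.2 determine how far a method must move to reduce the residual norm further.

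The method works in stages of growing length. We have not optimized its constants or tested it numerically, and we do not know whether a single-loop scheme has the same guarantees.
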